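\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\sB}{\mathsf B}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{Shuffling the sampling order beats the aliasing limit in low rank functional response regression:\\ minimax rates over H\"older classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

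\begin{document}
\maketitle

\begin{abstract}
We study low rank regression of many functional responses on a fixed number of scalar covariates. As in brain imaging, the responses are divided into $m$ equal slices, each slice is read at $T$ time points, and all subjects share one schedule. For known H\"older smoothness $\alpha>1/2$ and subgaussian errors, we find the minimax risk up to constant factors, optimizing over the schedule as well as the estimator. The risk is a noise term plus an aliasing term that does not decrease with the number of subjects. If the slices are read in a fixed periodic order, the aliasing term is $T^{-2\alpha}$, even at rank one. If the order is redrawn in every cycle, it falls to $T^{-2\alpha}\min\{1,r/m+r/T\}$ at rank $r$, with no incoherence or singular value condition. A nuclear norm estimator attains this rate, and no schedule does better. If the nonzero singular values are also bounded away from zero and $T$ exceeds a constant multiple of $\log m$, the term falls to $(mT)^{-2\alpha}$, as if every response had been read $m$ times as often. Under the same conditions, the best nonrandom schedule gives $(mT)^{-2\alpha}+T^{-2\alpha-1}$.
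\end{abstract}

\section{Introduction}

A task-evoked functional magnetic resonance imaging (fMRI) study records one time series for every subject and every region of the brain. To relate these series to clinical covariates, Ding, Yu, Zhang and Kong \cite{DYZK} considered the model
\begin{equation}\label{eq:pop}
\bm Y(t)=\sum_{j=1}^s X_j\bm\beta_j(t)+\bm\epsilon(t)\in\R^p,\qquad t\in[0,1],
\end{equation}
in which the coefficient curves are combinations of a few dynamic factors. They estimated the curves by a sieve expansion with a nuclear norm penalty. Their subjects are all observed at the same $T$ time points. For a single curve of smoothness $\alpha$, Cai and Yuan \cite{CY} showed that such a common design leaves a squared error of order $T^{-2\alpha}$, however many subjects there are. We call this part of the risk the \emph{aliasing term}.

Low rank is normally used to reduce variance. In this paper we ask whether it can also improve temporal resolution. A scanner does not read all regions at once. In each frame it visits $m$ slices in turn, and the delays are usually interpolated away before the analysis \cite{Sladky}. The raw data therefore involve $mT$ distinct times, and a factor shared by the slices is sampled $m$ times as often as any one region. The difficulty is that the loadings are unknown and no two slices are ever seen at the same instant.

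The answer depends on the order in which the slices are read. For H\"older smoothness $\alpha>1/2$, fixed $s$ and subgaussian errors, the minimax risk is of the order of a noise term plus the aliasing term in the following table.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Schedule & Rank at most $r$ & Strong factors, $T\ge C\log m$\\
\hline
Any fixed order & $T^{-2\alpha}$ & $T^{-2\alpha}$\\
Best nonrandom & $T^{-2\alpha}\min\{1,r/m+r/T\}$ & $(mT)^{-2\alpha}+T^{-2\alpha-1}$\\
Best random & $T^{-2\alpha}\min\{1,r/m+r/T\}$ & $(mT)^{-2\alpha}$\\
\hline
\end{tabular}
\end{center}
Here ``strong'' means that all nonzero singular values exceed a fixed constant. The last row is attained by drawing a new random order in every frame.

Sampling below the Nyquist rate with several channels is an old idea. Papoulis \cite{Pap} treated known channels, and Liang \cite{Liang} introduced low rank models to accelerate dynamic imaging. The closest theory is that of Ahmed and Romberg \cite{AR1,AR2}. They recover low rank ensembles of bandlimited signals from nearly the minimal number of samples, up to logarithmic factors, under incoherence or after random analog preprocessing. For interleaved analog-to-digital converters, it is known that periodic interleaving turns unequal gains into spurious tones and that random interleaving disperses them \cite{EGE}. Our lower bound for fixed orders uses the same effect. Regular sampling of tensors is studied in \cite{KFSA}, and the firing order of staggered cameras in \cite{OffBeat}. In statistics, the matrix completion bounds of \cite{NW,Klopp} need no incoherence, and \cite{Zhou,AMR} add smoothness or time series structure. Those bounds are designed for noise of constant order and do not identify an aliasing term.

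Our results differ from this work in three ways. First, the curves need not be bandlimited, and the upper and lower bounds match without logarithmic factors, down to zero noise. Second, the lower bounds cover every way of placing $T$ readings per slice in advance, so they solve the design problem too. Third, the first column of the table assumes nothing about the curves beyond smoothness and rank. It rests on a multiscale sampling inequality in which each level set of a curve is examined at its own time resolution.

Section \ref{sec:model} describes the schedules and two estimators. Section \ref{sec:theory} states the minimax rates, and Section \ref{sec:disc} discusses their limits. All proofs are in the supplementary material that follows the references.

\section{Model setup and estimation procedure}\label{sec:model}

The $p$ regions are divided into $m\ge2$ slices of $p/m$ regions each, and $g(l)$ is the slice of region $l$. The case $m=p$ is allowed. A \emph{schedule} is an array $S=(t_{gk})_{g\le m,\,k\le T}$ of points in $[0,1)$. Writing $t^l_k=t_{g(l)k}$, we observe $S$ and
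\begin{equation}\label{eq:model}
y_{ilk}=\sum_{j=1}^s x_{ij}\beta_{jl}(t^l_k)+\epsilon_{ilk},\qquad i\le n,\ l\le p,\ k\le T.
\end{equation}
The schedule may be random, with a law that does not depend on the coefficient curves.

The $k$th \emph{frame} is $[(k-1)/T,k/T)$. A schedule is \emph{regular} if $t_{gk}$ lies in frame $k$ for all $g$ and $k$. Two regular schedules are of special interest. A schedule has a \emph{fixed order} if
\[
t_{gk}=(k-1+\tau_g)/T
\]
for nonrandom offsets $\tau_g\in[0,1)$. This covers ascending, descending and interleaved acquisition, as well as a common equispaced grid. Put $N=mT$. The \emph{shuffled schedule} is
\[
t_{gk}=\frac{k-1}{T}+\frac{\pi_k(g)-1/2}{N},
\]
where $\pi_1,\dots,\pi_T$ are independent uniform permutations of $\{1,\dots,m\}$. It reads exactly one slice at each of the $N$ \emph{slots} $(i-1/2)/N$.

Let $\beta(t)$ be the $p\times s$ matrix with columns $\bm\beta_j(t)$ and rows $\beta_l(t)$. We write $|\cdot|$ for the Euclidean or Frobenius norm. For a function $h$ of the same shape as $\beta$, define
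\[
\|h\|^2=\frac1p\sum_{l}\int_0^1|h_l(t)|^2dt,\qquad
\|h\|_S^2=\frac1{pT}\sum_{l,k}|h_l(t^l_k)|^2 .
\]
The second norm and its inner product $\langle\cdot,\cdot\rangle_S$ also apply to arrays indexed by $(l,k)$. The singular values $\sigma_i(h)$ are the square roots of the eigenvalues of $p^{-1}\int hh^\top$. They define the rank of $h$ and the nuclear norm $\|h\|_*=\sum_i\sigma_i(h)$. If $\mathsf M$ is the coefficient matrix of $h$ in an orthonormal sieve, as in \cite{DYZK}, they are the singular values of $\mathsf M/\sqrt p$.

Both estimators start from ordinary least squares across subjects at each reading, which gives
\[
Z_{lk}=\beta_l(t^l_k)+\xi_{lk}\in\R^s .
\]
We use a piecewise polynomial sieve. Let $d=\lceil\alpha\rceil$, and let $\cD_j$ be the partition of $[0,1)$ into $2^j$ equal intervals. Let $\cP_j$ be the space of functions that are polynomials of degree less than $d$ on each $I\in\cD_j$. Denote the $L^2$ projection onto $\cP_j$ by $\Pi_j$, with $\Pi_{-1}=0$. For a scalar, vector or matrix valued $f$, set
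\[
[f]=\sup_{j\ge0}\ \max_{I\in\cD_j}\ 2^{j\alpha}\Big(\frac1{|I|}\int_I|\Pi_jf-\Pi_{j-1}f|^2\Big)^{1/2},\qquad C_0=2^{\alpha+1/2}.
\]
On $\cP_J$, the condition $[f]\le C_0$ is a finite set of convex quadratic constraints.

The first estimator is any solution of the convex program
\begin{equation}\label{eq:nuc}
\min\big\{\|Z-h\|_S^2+\lambda\|h\|_*:\ h_l\in\cP_J,\ [h_l]\le C_0\text{ for all }l\big\}.
\end{equation}
It adapts the estimator of \cite{DYZK}. The smoothness constraint is added because the number $d2^J$ of basis functions may now be much larger than $T$.

The second estimator is meant for curves whose nonzero singular values are at least $\gamma$. Like alternating methods for matrix completion \cite{JNS}, it updates loadings and factors in turn. Divide the frames into $\lceil128/\gamma^2\rceil$ consecutive blocks whose sizes differ by at most one. Let $\sB h$ replace each $h_l$ by its mean over each block. Let $\sB_Sh$ use instead the mean over the reading times $t^l_k$ in the block.

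\medskip
\noindent\textbf{Algorithm 1.} Start from $\wh\beta=0$ and repeat the following steps $1+\lceil\alpha\log_2N\rceil$ times.
\begin{enumerate}
\item Form $\wt\beta=\sB\wh\beta+\sB_S(Z-\wh\beta)$.
\item Let $\wh U$ hold the left singular vectors of $\wt\beta$ with singular values above $\gamma/2$, scaled so that $\wh U^\top\wh U=pI$.
\item Let $\wh F$ minimize $\|Z-\wh UF\|_S$ over matrix valued $F\in\cP_J$ with $[F]\le C_0$. Set $\wh\beta=\wh U\wh F$, or $\wh\beta=0$ if $\wh U$ is empty.
\end{enumerate}
Step 1 corrects the slice timing with the current fit. Step 3 pools all slices to estimate the factors at fine resolution.

\section{Theoretical results}\label{sec:theory}

A random vector $z$ is subgaussian with parameter $\sigma\ge0$ if $\E e^{a^\top z}\le e^{\sigma^2|a|^2/2}$ for all $a$.

\begin{assumption}\label{ass:noise}
The covariates are nonrandom, and the eigenvalues of $n^{-1}\sum_ix_ix_i^\top$ lie in $[1/\kappa,\kappa]$. Given $S$, the vector of all errors $\epsilon_{ilk}$ is subgaussian with parameter $\sigma$. The noise level $v=\sigma^2/n$ satisfies $0\le v\le T$.
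\end{assumption}

The errors may be nonstationary and dependent over time and regions. For Gaussian errors, $\sigma^2$ is the operator norm of their covariance matrix. It is bounded, for example, for independent locally stationary series with summable physical dependence measures, of the kind considered in \cite{DYZK}.

\begin{assumption}\label{ass:smooth}
For a fixed $\alpha>1/2$, each row $f=\beta_l$ lies in the unit H\"older ball. That is, $|f^{(i)}|\le1$ for $0\le i<d$, and $|f^{(d-1)}(t)-f^{(d-1)}(t')|\le|t-t'|^{\alpha-d+1}$.
\end{assumption}

Let $\cF_r$ be the set of such $\beta$ with rank at most $r$. Let $\cG_\gamma$ be the set of such $\beta\neq0$ whose nonzero singular values are all at least $\gamma$. The latter is the analogue of the strong factor condition in \cite{BN}. For a class $\cF$, define
\[
\cR_{\rm ran}(\cF)=\inf_{\text{law of }S}\ \inf_{\wh\beta}\ \sup\ \E\|\wh\beta-\beta\|^2,
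\]
where the supremum is over $\beta\in\cF$ and the error laws allowed by Assumption \ref{ass:noise}. Define $\cR_{\rm det}$ and $\cR_{\rm fix}$ by restricting the first infimum to nonrandom schedules and to fixed orders. Finally, put
\[
\theta=\frac{2\alpha}{2\alpha+1},\qquad
V_r=\min\Big\{\Big(\frac vT\Big)^\theta,\ \frac{rv}T+\Big(\frac{rv}{pT}\Big)^\theta\Big\}.
\]
Constants, including those implied by $\asymp$, depend only on $\alpha,s,\kappa$, and on $\gamma$ in statements about $\cG_\gamma$.

\begin{theorem}\label{thm:rank}
Under Assumptions \ref{ass:noise} and \ref{ass:smooth}, for all $1\le r\le p$,
\begin{align}
\cR_{\rm fix}(\cF_r)&\asymp V_r+T^{-2\alpha},\label{eq:r1}\\
\cR_{\rm det}(\cF_r)\asymp\cR_{\rm ran}(\cF_r)&\asymp V_r+T^{-2\alpha}\min\Big\{1,\frac rm+\frac rT\Big\}.\label{eq:r2}
\end{align}
The estimator \eqref{eq:nuc} attains the rate \eqref{eq:r1} under every regular schedule and the rate \eqref{eq:r2} under the shuffled schedule. It is tuned as follows. Write the target rate as $V_r+\Phi$. Take the largest $J$ with $2^J\le\max\{1,(V_r+\Phi)^{-1/(2\alpha)}\}$ and, for a large enough constant $C_\lambda$,
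\[
\lambda=C_\lambda\sqrt{v(p+2^J)/(pT)}+\sqrt{\Phi/r}.
\]
\end{theorem}

\begin{remark}
The term $r/m$ comes from factors confined to one slice, and $r/T$ from factors confined to one frame. The theorem says that these are the only obstacles, up to constants. Uniform smoothness matters here. If $\alpha$ is an integer and the H\"older ball is replaced by the $L^2$ Sobolev ball, no schedule beats $T^{-2\alpha}$, even at rank one. This follows from construction (ii) in Section \ref{sec:pfrank}, with a single bump of height proportional to $T^{1/2-\alpha}$.
\end{remark}

Strong factors cannot be confined in either way, and the gain is then much larger. Note that $V_1\asymp v/T+\{v/(pT)\}^\theta$.

\begin{theorem}\label{thm:strong}
Suppose Assumptions \ref{ass:noise} and \ref{ass:smooth} hold, and fix $0<\gamma\le1/4$. There is a constant $C_*$ such that, for $T\ge C_*\log m$,
\begin{align}
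\cR_{\rm fix}(\cG_\gamma)&\asymp V_1+T^{-2\alpha},\label{eq:s1}\\
\cR_{\rm det}(\cG_\gamma)&\asymp V_1+(mT)^{-2\alpha}+T^{-2\alpha-1},\label{eq:s2}\\
\cR_{\rm ran}(\cG_\gamma)&\asymp V_1+(mT)^{-2\alpha}.\label{eq:s3}
\end{align}
Let $J$ be the largest integer with $2^J\le\min\{N,(pT/v)^{1/(2\alpha+1)}\}$. Then Algorithm 1 attains \eqref{eq:s3} under the shuffled schedule, and \eqref{eq:s2} under a suitable realization of it.
\end{theorem}

\begin{remark}
The lower bound $v/T$ holds even if the factors are known. The other two terms of \eqref{eq:s3} are needed even if the loadings are known. So under shuffling, not knowing either costs only a constant factor beyond these two errors. The proof of the upper bounds for Algorithm 1 uses only that, given $S$, the errors are centered with covariance at most $\sigma^2I$.
\end{remark}

\begin{corollary}\label{cor}
Under the conditions of Theorem \ref{thm:strong}, let $m\to\infty$. Then $\cR_{\rm ran}(\cG_\gamma)/\cR_{\rm fix}(\cG_\gamma)\to0$ if and only if $\sigma^2T^{2\alpha}=o(n\min\{p,T\})$.
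\end{corollary}

For a single curve, aliasing dominates once $n$ exceeds the order $\sigma^2T^{2\alpha}$ \cite{CY}. Pooling regions through strong factors divides this threshold by $\min\{p,T\}$. Thus the schedule starts to matter at much smaller sample sizes in the low rank model.

\section{Discussion}\label{sec:disc}

We have determined how much temporal resolution the low rank structure in \eqref{eq:pop} can provide over H\"older classes with $\alpha>1/2$. In the worst case it provides none under a fixed slice order. With a shuffled order, strong factors and $T\ge C_*\log m$, it provides the full factor $m$. The results include $n=s=1$, so they also apply to a signal that cannot be repeated, where varying the grid across subjects is not an option.

Several questions remain. First, both estimators use the smoothness class and the noise level, together with $r$ or $\gamma$. Cross-validation over subjects evaluates a fit only at the shared reading times, so it does not measure the error between them. Second, we have not found the rates when $\gamma$ tends to zero or $s$ grows. Third, our study is theoretical. Reordering slices changes the time between excitations of a slice, and model \eqref{eq:model} ignores the physical effects of this change.

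\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large Supplementary material}\end{center}

\section{Some preliminaries}

We use five published inequalities. In this lemma $C$ is universal and the $e_i$ are independent random signs.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] If $\varphi$ is $L$-Lipschitz and $z_i,w$ are real functions on a set, then
$\E\sup\{\sum_ie_i\varphi(z_i)-w\}\le\E\sup\{L\sum_ie_iz_i-w\}$.
\item[(b)] Let $X=|\sum_ie_iz_i|$ for vectors $z_i$ in a Hilbert space, and let $L^2=\sup_{|f|=1}\sum_i\langle f,z_i\rangle^2$. Then $X\le C\{(\E X^2)^{1/2}+L\sqrt x\}$ with probability at least $1-e^{-x}$.
\item[(c)] Consider a $p\times q$ matrix of independent centered Gaussian entries. Suppose the variances are at most $\tau^2$, and their row and column sums are at most $w^2$. Then its expected operator norm is at most $C\{w+\tau\sqrt{\log(2\min\{p,q\})}\}$.
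\item[(d)] Let $\xi$ be subgaussian with parameter $1$, let $z$ be standard Gaussian, and let $\mathcal A$ be a symmetric set of Euclidean radius $\tau$. Then $\sup_{\mathcal A}a^\top\xi\le C(\E\sup_{\mathcal A}a^\top z+\tau\sqrt x)$ with probability at least $1-2e^{-x}$.
\item[(e)] If $R_k$ are independent $m\times m$ orthogonal projections and $\|\sum_k\E R_k\|_{\rm op}\le x/e^2$, then $\PP(\|\sum_kR_k\|_{\rm op}\ge x)\le me^{-x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See \cite{MZ}, \cite[Theorem 4.7]{LT}, \cite[Theorem 3.1]{BvH}, \cite[Section 8.6]{Ver} and \cite[Theorem 1.1]{Tropp}, respectively.
\end{proof}

The estimator \eqref{eq:nuc} is bounded, so its risk bounds are trivial for bounded $T$. In all upper bounds we may therefore assume $T\ge2d+1$. Let $j_0$ be the largest integer with $2^{-j_0}\ge(2d+1)/T$. Let $Q$ be the uniform distribution on the $N$ slots. Call $f$ \emph{admissible} if $[f]\le2C_0$ and $f$ is continuous or lies in some $\cP_J$.

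\begin{lemma}\label{lem:sieve}
Every $f$ in the unit H\"older ball satisfies $[\Pi_Jf]\le[f]\le C_0$. The following hold for admissible $f$, with constants that do not depend on the dimension of its values.
\begin{enumerate}
\item[(a)] $\|\Pi_jf-\Pi_{j-1}f\|_\infty+\|f-\Pi_jf\|_\infty\le C2^{-j\alpha}$ and $\|f\|_\infty\le C\min\{1,\|f\|_2^\theta\}$.
\item[(b)] If $t_k$ lies in frame $k$ for each $k$, and $I\in\cD_{j_0}$, then
\[
\sup_I|f|^2\le C\sum_{t_k\in I}|f(t_k)|^2+CT^{-2\alpha}.
\]
For any polynomial of degree less than $d$, this holds without the last term.
\item[(c)] $\|f\|_2^2\le C\,Q|f|^2+CN^{-2\alpha}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I\in\cD_j$, $j\ge1$, have parent $I'$. Taylor's theorem gives
$\int_I|\Pi_jf-\Pi_{j-1}f|^2\le\int_{I'}|f-\Pi_{j-1}f|^2\le|I'|^{2\alpha+1}$.
Together with $\|\Pi_0f\|_2\le1$, this proves the first claim.

A polynomial $q$ of bounded degree satisfies
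\begin{equation}\label{eq:poly}
\sup_I|q|^2\le C|I|^{-1}\int_I|q|^2 .
\end{equation}
This bounds $\Pi_jf-\Pi_{j-1}f$, and summing over levels bounds $f-\Pi_jf$ and $f$. It also gives $\|f\|_\infty\le C2^{j/2}\|f\|_2+C2^{-j\alpha}$. Optimizing over $j$ completes (a).

An interval $I\in\cD_{j_0}$ contains $2d$ whole frames and has length less than $(4d+2)/T$. So it contains $d$ points $t_k$ that are at least $|I|/(4d+2)$ apart. Lagrange interpolation proves (b) for polynomials, and (a) extends it to $f$. For (c), apply (b) with $N$ in place of $T$ and integrate.
\end{proof}

Integrating (b) shows that, for a regular schedule and $h$ with admissible rows,
\begin{equation}\label{eq:trivial}
\|h\|^2\le C\|h\|_S^2+CT^{-2\alpha}.
\end{equation}
The main step towards Theorem \ref{thm:rank} is the following improvement. Put $\rho=(1/m+1/T)^{1/2}$.

\begin{theorem}\label{thm:sample}
Let $\alpha>1/2$ and let $S$ be the shuffled schedule. There is $W=W(S)\ge0$ with $\E W\le C$ such that, for all $h$ with admissible rows,
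\[
\|h\|^2\le C\|h\|_S^2+CT^{-\alpha}\rho\,\|h\|_*+WT^{-2\alpha}/m .
\]
\end{theorem}

\section{Technical proofs}

\subsection{Some auxiliary lemmas}

The first lemma replaces permutations by independent draws, in the spirit of \cite[Theorem 4]{Hoeff}. Let $P_k$ be the matrix with entries $1\{\pi_k(g)=y\}-1/m$. Let $P_k'$ have entries $1\{X_{gk}=y\}-1/m$, where the $X_{gk}$ are independent and uniform on $\{1,\dots,m\}$.

\begin{lemma}\label{lem:couple}
For every convex $\Psi$, we have $\E\Psi(P_1,\dots,P_T)\le\E\Psi(2P_1',\dots,2P_T')$. The same holds with each $P_k'$ transposed, that is, when every slot draws a slice independently.
\end{lemma}
\begin{proof}
Fix a frame and draw $X_1,\dots,X_m$. For each value $y$ that occurs, choose uniformly one $g$ with $X_g=y$ and set $\pi(g)=y$. Match the remaining indices and values uniformly at random. The law of $(X,\pi)$ is invariant under relabeling the indices and under relabeling the values. So $\pi$ is uniform, and $\PP(X_g=y\mid\pi)$ depends only on whether $y=\pi(g)$. When $y=\pi(g)$, it equals the expected proportion of values that occur, which is $1-(1-1/m)^m$. Hence
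\[
\E(P'\mid\pi)=c_mP,\qquad c_m=1-(1-1/m)^{m-1}\ge1/2 .
\]
Couple the frames independently. Jensen's inequality gives the claim with $1/c_m$ in place of $2$. The function $a\mapsto\E\Psi(aP_1',\dots,aP_T')$ is convex and is minimized at $0$, so we may increase $1/c_m$ to $2$. The last statement holds because $P_k^\top$ has the same law as $P_k$.
\end{proof}

For the next lemma, put $d_J=\min\{p,sd2^J\}$, $\lambda_0^2=v(p+2^J)/(pT)$ and
\[
\Lambda=\sup\{\langle\xi,h\rangle_S:\ h_l\in\cP_J\text{ for all }l,\ \|h\|_*\le1\}.
\]
By Assumption \ref{ass:noise}, given $S$, the array $\xi$ is subgaussian with parameter $\sqrt{\kappa v}$.

\begin{lemma}\label{lem:noise}
Suppose that $S$ is regular and $2^J\le T$, or that $S$ is a realization of the shuffled schedule and $2^J\le T\min\{m,T\}$. Then, for a constant $C_1$,
\[
d_J\,\E\{(\Lambda-C_1\lambda_0)_+^2\mid S\}\le C\lambda_0^2 .
\]
\end{lemma}
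\begin{proof}
Let $b_{I,i}$, for $I\in\cD_J$ and $i\le d$, be the orthonormal Legendre basis of $\cP_J$. Then $\Lambda$ is the operator norm of the matrix with entries $p^{-1/2}T^{-1}\sum_k\xi_{lk}b_{I,i}(t^l_k)$. Split it into $sd$ matrices of size $p\times2^J$, one for each covariate and each $i$.

First replace $\xi$ by a standard Gaussian array. Each of these matrices then has independent entries. Their variances are at most $C2^Jn_{lI}/(pT^2)$, where $n_{lI}$ counts the readings of region $l$ in $I$. In both cases of the lemma,
\[
\sum_In_{lI}=T,\qquad\sum_ln_{lI}\le3pT2^{-J},\qquad n_{lI}\le T2^{-J}+2 .
\]
So the row and column sums of the variances are at most $Cw^2$, with $w^2=(p+2^J)/(pT)$. Each variance is at most $C\tau^2$, with $\tau^2=\max\{2^J,T\}/(pT^2)$. Moreover $\tau^2\log(2d_J)\le Cw^2$. This follows from $d_J\le p$ if $2^J\le T$, and from $d_J\le sdT^2$ otherwise. By Lemma \ref{lem:facts}(c), the expected norm in the Gaussian case is at most $Cw$.

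As a function of $\xi$, $\Lambda$ is a supremum of linear forms of Euclidean length at most $C\tau$. Lemma \ref{lem:facts}(d) with $x=\log(2d_J)+y$ now gives $\PP(\Lambda>C_1\lambda_0+C\lambda_0\sqrt y\mid S)\le e^{-y}/d_J$. Integrate over $y$.
\end{proof}

The next two lemmas serve Theorem \ref{thm:strong}. Let $\mathcal U$ be the set of $p\times r$ matrices $U$ with $r\le\gamma^{-2}$, $U^\top U=pI$ and rows satisfying $|u_l|\le1/\gamma$. The first lemma shows that known loadings determine the factors. It avoids a logarithm by letting the resolution vary with the local quality of the sample, an idea used for scalar functions in \cite{KS}.

\begin{lemma}\label{lem:window}
For the shuffled schedule and $U\in\mathcal U$, there is $D=D(S,U)\ge N^{-\alpha}$ such that
\[
\|G\|_2\le C(\|UG\|_S+D)
\]
for every admissible $G$ with values in $\R^{r\times s}$. Moreover,
\[
\sup_{U\in\mathcal U}\E D^2\le CN^{-2\alpha},\qquad\E\sup_{U\in\mathcal U}D^2\le C(N^{-2\alpha}+T^{-2\alpha-1}).
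\]
\end{lemma}
\begin{proof}
Put $\Gamma_g=(m/p)\sum_{g(l)=g}u_lu_l^\top$. These matrices have norm at most $\gamma^{-2}$ and average $I_r$. Call a dyadic interval $I$ \emph{good} if
\[
\frac1N\sum_{t_{gk}\in I}q(t_{gk})^\top\Gamma_g\,q(t_{gk})\ge c_1\int_I|q|^2
\]
for all $\R^r$-valued polynomials $q$ of degree less than $d$, and \emph{bad} otherwise. Apply Lemma \ref{lem:sieve}(b) to $u_l^\top q$ and average over $l$. This shows that every $I\in\cD_{j_0}$ is good if $c_1\le1/4$ is small enough.

Start from $\cD_{j_0}$ and split an interval whenever both of its halves are good. The process stops, because a good interval contains a slot. It ends with a partition $\mathcal I$ into good intervals, each of which has a bad half. Define
\[
D^2=N^{-2\alpha}+\sum_{I\in\mathcal I}|I|^{2\alpha+1}.
\]
On $I\in\mathcal I$, the function $G$ is within $C|I|^\alpha$ of a polynomial. Hence
\[
\int_I|G|^2\le\frac CN\sum_{t_{gk}\in I}\operatorname{tr}\{G(t_{gk})^\top\Gamma_gG(t_{gk})\}+C|I|^{2\alpha}\{|I|+Q(I)\}.
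\]
Either $Q(I)\le2|I|$ or $|I|<1/N$. Summing over $\mathcal I$ therefore proves the first claim.

Next we bound the proportion $\nu_j(U)$ of bad intervals in $\cD_j$. Put $w=N2^{-j}$. For $I\in\cD_j$, let $\phi$ be the vector of the first $d$ Legendre polynomials on $I$, scaled so that $|I|^{-1}\int_I\phi\phi^\top=I_d$. Define
\[
Y_I(\Gamma)=\Big\|\frac1w\sum_{t_{gk}\in I}\phi(t_{gk})\phi(t_{gk})^\top\otimes(\Gamma_g-I_r)\Big\|_{\rm op},\qquad
\Psi(\Gamma)=w\sum_{I\in\cD_j}\{Y_I(\Gamma)-1/4\}_+ .
\]
Suppose $w$ exceeds a large constant. Then the Riemann sum $w^{-1}\sum\phi\phi^\top$ over the slots of $I$ is at least $\frac34I_d$, so a bad interval has $Y_I\ge1/2$. Also, $Y_I$ is $C$-Lipschitz in $\Gamma$ for the norm $\max_g\|\Gamma_g\|_{\rm op}$. So there is a set $\mathcal N$ of at most $e^{Cm}$ arrays, each arising from some matrix in $\mathcal U$, such that every $\Gamma$ has some $\Gamma'\in\mathcal N$ with $|Y_I(\Gamma)-Y_I(\Gamma')|\le1/8$ for all $I$. Thus
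\begin{equation}\label{eq:nu}
\nu_j(U)\le8\Psi(\Gamma)/N,\qquad\sup_U\nu_j(U)\le8\max_{\mathcal N}\Psi/N .
\end{equation}

For $c_2>0$, the variable $e^{c_2\Psi(\Gamma)}$ is a convex function of $(P_1,\dots,P_T)$. Apply the transposed form of Lemma \ref{lem:couple}. It replaces the $Y_I$ by independent variables $2Y_I'$. Hoeffding's inequality, applied to each matrix entry, gives $\PP(2Y_I'>x)\le Ce^{-cwx^2}$. Taking $c_2=c/4$ and integrating this tail,
\[
\E\exp\{c_2w(2Y_I'-1/4)_+\}\le1+Ce^{-cw/16}.
\]
Hence $\log\E e^{c_2\Psi(\Gamma)}\le C2^je^{-cw/16}$. By Jensen's inequality and \eqref{eq:nu},
\[
\E\nu_j(U)\le Ce^{-cw/16},\qquad\E\sup_U\nu_j(U)\le C(e^{-cw/16}+m/N).
\]
Both bounds are trivial for bounded $w$, so they hold for all $j$. Finally,
$D^2\le N^{-2\alpha}+2\sum_{j\ge j_0}2^{-2j\alpha}\nu_{j+1}$.
Since $m/N=1/T$ and $2^{j_0}\asymp T$, summing over $j$ completes the proof.
\end{proof}

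The second lemma shows that a function of the slice is nearly orthogonal to every function of time that varies slowly on the scale of the slots. This is the property that a fixed order lacks.

\begin{lemma}\label{lem:mix}
For $0<\eta<1$ there is $C_\eta$ with the following property. If $T\ge C_\eta$, there is a level $j_1$ with $N/C_\eta\le2^{j_1}\le N$ such that, with probability at least $1-me^{-\eta^2T}$, the shuffled schedule satisfies
\[
\Big|\frac1N\sum_{g,k}z_gH(t_{gk})\Big|\le C\eta\,\frac{|z|}{\sqrt m}\,\|H\|_2 .
\]
The bound holds for all $z\in\R^m$ with $\sum_gz_g=0$ and all $H$ that are polynomials of degree less than $2d$ on each interval of $\cD_{j_1}$. The constant $C$ does not depend on $\eta$.
\end{lemma}
\begin{proof}
Let $j_2$ be the largest integer with $2^{j_2}\le\eta^2N/(2e^2)$, and let $j_1=j_2-\lceil\log_2(1/\eta)\rceil$. For large $T$ we have $j_1\ge0$. Let $H_0$ be the step function on $\cD_{j_2}$ that equals $H$ at the left endpoints. By Markov's inequality for polynomials, $|H-H_0|\le C\eta\sup_I|H|$ on each $I\in\cD_{j_1}$. With \eqref{eq:poly} and $Q(I)\le2|I|$, this gives
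\[
Q(H-H_0)^2\le C\eta^2\|H\|_2^2,\qquad QH_0^2\le C\|H\|_2^2 .
\]
The Cauchy--Schwarz inequality now handles $H-H_0$.

As $H_0$ ranges over step functions on $\cD_{j_2}$, the vectors $(H_0(t_{gk}))_{g\le m}$ form a subspace of $\R^m$ that contains $\bm1$. Let $R_k$ be the projection onto its intersection with $\bm1^\perp$. The rank $q_k$ of $R_k$ is nonrandom, and $\sum_kq_k\le2^{j_2}$. By exchangeability, $\E R_k$ is $q_k/(m-1)$ times the projection onto $\bm1^\perp$. So $\|\sum_k\E R_k\|_{\rm op}\le\eta^2T/e^2$. By Lemma \ref{lem:facts}(e), $\|\sum_kR_k\|_{\rm op}\le\eta^2T$ with the stated probability. On that event,
\[
\Big|\sum_{g,k}z_gH_0(t_{gk})\Big|\le\Big(\sum_k|R_kz|^2\Big)^{1/2}(N\,QH_0^2)^{1/2}\le C\eta N\frac{|z|}{\sqrt m}\|H\|_2 .\qedhere
\]
\end{proof}

All lower bounds use the following form of Assouad's lemma \cite[Chapter 2]{Tsy}.

\begin{lemma}\label{lem:assouad}
Let $h_1,\dots,h_K$ have disjoint supports in $\{1,\dots,p\}\times[0,1]$. Suppose $\beta^0+\sum_a\omega_ah_a\in\cF$ for all $\omega\in\{0,1\}^K$. Then, with independent $N(0,\sigma^2)$ errors, every estimator satisfies
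\[
\sup_{\beta\in\cF}\E\|\wh\beta-\beta\|^2\ge c\sum_a\|h_a\|^2\,\PP(pT\|h_a\|_S^2\le v).
\]
\end{lemma}
\begin{proof}
Draw $\omega$ uniformly and condition on $S$. If $pT\|h_a\|_S^2\le v$, two laws that differ only in $\omega_a$ have Kullback--Leibler divergence at most $\kappa/2$. They coincide when $v=0$. So every guess of $\omega_a$ is wrong with probability at least $e^{-\kappa/2}/4$. Guess the value that is closer to $\wh\beta$ on the support of $h_a$. If this guess is wrong, the loss on that support is at least $\|h_a\|^2/4$. Sum over $a$ and average over $S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}

It suffices to treat $p=m$ and $s=1$. To see this, divide the regions into $p/m$ sets, each containing one region from every slice. Apply the special case to each set and each covariate. Then average over the sets and sum over the covariates. For each covariate, the average of the restricted nuclear norms is at most $\|h\|_*$, by the singular value decomposition and the Cauchy--Schwarz inequality.

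Let $\mu_S$ be the empirical distribution of the pairs $(g,t_{gk})$. Its mean $\mu$ is the product of the uniform distribution on slices and $Q$. By Lemma \ref{lem:sieve}(c), $\|h\|^2\le C\mu h^2+CN^{-2\alpha}$. Since $N^{-2\alpha}\le T^{-2\alpha}/m$, it remains to bound $\mu h^2$.

\medskip\noindent\underline{Level sets.}
Put $a_j=C_22^{-j\alpha}$. Take $C_2$ so large that $\|h_g-\Pi_jh_g\|_\infty\le a_j/4$, and that the last term in Lemma \ref{lem:sieve}(b) is at most $a_{j_0}^2/2$. If $t\in I\in\cD_{j_0}$ and $|h_g(t)|>a_{j_0}$, that lemma gives $h_g(t)^2\le C\sum_{k:\,t_{gk}\in I}h_g(t_{gk})^2$. Since $Q(I)\le C/T$,
\begin{equation}\label{eq:high}
\mu\big(h^21\{|h|>a_{j_0}\}\big)\le C\|h\|_S^2 .
\end{equation}
For the smaller values, let $\varphi_j(x)=\min\{1,(4|x|/a_j-2)_+\}$. This function is $(4/a_j)$-Lipschitz, and
\[
1\{|h|\ge a_j\}\le\varphi_j(\Pi_jh)\le1\{|h|\ge a_j/4\}.
\]
The $a_j$ decrease geometrically, so pointwise
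\begin{equation}\label{eq:layers}
h^21\{|h|\le a_{j_0}\}\le4^\alpha\sum_{j\ge j_0}a_j^2\varphi_j(\Pi_jh)\le Ch^2 .
\end{equation}

\noindent\underline{One level.}
Fix $j\ge j_0$ and put $\rho_j=(2^j/T)^{1/2}\rho$. For a constant $C_3$ chosen below, define
\[
W_j=\sup_z\big\{a_j(\mu-\mu_S)\varphi_j(z)-C_3\rho_j\|z\|_*\big\}\ge0,
\]
where $z$ ranges over functions with all $m$ rows in $\cP_j$. We claim that
\begin{equation}\label{eq:Wj}
\E W_j\le a_j/(m+T).
\end{equation}
The first term in the supremum is at most $a_j$, so we may restrict to $\|z\|_*\le a_j/(C_3\rho_j)$. The restricted supremum is a convex function of $(P_1,\dots,P_T)$. Apply Lemma \ref{lem:couple}, symmetrization and Lemma \ref{lem:facts}(a), in this order. They multiply the random term by $2$, $2$ and $4/a_j$. We obtain
\begin{equation}\label{eq:sym}
\E W_j\le\frac{a_j}{C_3\rho_j}\E(16\,\Xi-C_3\rho_j)_+,\qquad
\Xi=\sup_{u,f}\frac1N\sum_{g,k}e_{gk}u_gf(t'_{gk}).
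\end{equation}
Here the $t'_{gk}$ are independent uniform slots in frame $k$ and the $e_{gk}$ are random signs. The supremum is over $|u|^2=m$ and $f\in\cP_j$ with $\|f\|_2=1$.

Condition on the $t'_{gk}$ and fix $u$. Let $X_u$ be the supremum over $f$, which is the norm of a sum of random signs times vectors in $\cP_j$. By \eqref{eq:poly}, point evaluation on $\cP_j$ has squared norm at most $C2^j$. Hence $\E X_u^2\le C2^j/N$. Each interval of $\cD_j$ meets a bounded number of frames, so $\sum_kf(t'_{gk})^2\le C2^j$ for every $g$. Thus Lemma \ref{lem:facts}(b) applies with $L^2\le C2^j/(NT)$. Take a union bound over a $\frac12$-net, with at most $5^m$ points, for the direction of $u$. If $C_3$ is large enough, then for all $x\ge0$,
\[
\PP\Big(16\,\Xi>C_3\rho_j\sqrt{1+x/(m+T)}\Big)\le e^{-x}.
\]
Integrating this tail in \eqref{eq:sym} proves \eqref{eq:Wj}.

\medskip\noindent\underline{Summing the levels.}
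Integrate the first inequality in \eqref{eq:layers} against $\mu$, and the second against $\mu_S$. Use \eqref{eq:high}, the definition of $W_j$ and $\|\Pi_jh\|_*\le\|h\|_*$. This gives
\[
\mu h^2\le C\|h\|_S^2+C\|h\|_*\sum_{j\ge j_0}a_j\rho_j+C\sum_{j\ge j_0}a_jW_j .
\]
Because $\alpha>1/2$, the first sum is at most $CT^{-\alpha}\rho$. The second does not depend on $h$, and its mean is at most $CT^{-2\alpha}/m$ by \eqref{eq:Wj}. \qed

\subsection{Proof of Theorem \ref{thm:rank}}\label{sec:pfrank}

\noindent\underline{Upper bounds.}
Put $R=V_r+\Phi$, so that $2^{-2J\alpha}\le CR$. If $\Phi=T^{-2\alpha}$, then $2^J\le T$. Otherwise $\Phi=T^{-2\alpha}r\rho^2$, and $2^J\le T\min\{m,T\}$. So Lemma \ref{lem:noise} applies. Take $C_\lambda\ge4C_1$, and put $\Delta=\sqrt{d_J}(\Lambda-C_1\lambda_0)_+$.

The function $\beta^J=\Pi_J\beta$ is feasible in \eqref{eq:nuc} and has rank at most $r_J=\min\{r,d_J\}$. Both $\|\beta^J-\beta\|^2$ and $\|\beta^J-\beta\|_S^2$ are at most $CR$. Let $h=\wh\beta-\beta^J$, whose rows are admissible. Comparing the objective at $\wh\beta$ and at $\beta^J$ gives
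\[
\|\wh\beta-\beta\|_S^2\le CR+2\langle\xi,h\rangle_S+\lambda(\|\beta^J\|_*-\|\wh\beta\|_*).
\]
Since $\|h\|_*\le\sqrt{d_J}\|h\|$, we have $2\langle\xi,h\rangle_S\le\frac\lambda2\|h\|_*+2\Delta\|h\|$. Mirsky's inequality $\|\beta^J+h\|_*\ge\sum_i|\sigma_i(\beta^J)-\sigma_i(h)|$ gives $\|\beta^J\|_*-\|\wh\beta\|_*\le2\sqrt{r_J}\|h\|-\|h\|_*$. Therefore
\begin{equation}\label{eq:basic}
\|h\|_S^2+\lambda\|h\|_*\le CR+C(\lambda\sqrt{r_J}+\Delta)\|h\| .
\end{equation}
If $\Phi=T^{-2\alpha}$, combine \eqref{eq:basic} with \eqref{eq:trivial}, and set $W=0$. Otherwise $\lambda\ge T^{-\alpha}\rho$ and $T^{-2\alpha}/m\le\Phi$, and we combine \eqref{eq:basic} with Theorem \ref{thm:sample}. In both cases,
\[
\|h\|^2\le C\{(1+W)R+r_J\lambda_0^2+\Delta^2\}.
\]
Next,
\[
r_J\lambda_0^2\le C\min\Big\{\frac{v2^J}T,\ \frac{rv}T+\frac{rv2^J}{pT}\Big\}\le CV_r .
\]
Indeed, $2^J\le(T/v)^{1/(2\alpha+1)}$ if $V_r=(v/T)^\theta$, and $2^J\le\{pT/(rv)\}^{1/(2\alpha+1)}$ otherwise. With Lemma \ref{lem:noise}, we conclude that
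\[
\E(\|\wh\beta-\beta\|^2\mid S)\le C\{1+W(S)\}R\qquad\text{for all }\beta\in\cF_r .
\]
Taking expectations proves the upper bounds for regular and shuffled schedules. A realization with $W(S)\le\E W$ proves the bound on $\cR_{\rm det}$.

\medskip\noindent\underline{Lower bounds for all schedules.}
We use only the first covariate and set the other coefficients to zero. Divide $[0,1)$ into $q$ equal cells. Fix a smooth nonzero $\psi$ with $0\le\psi\le1$, supported in $(0,1)$. Scale it so that $\sum_i\delta_i\psi(qt-i+1)$ lies in the H\"older ball of radius $1/2$ whenever $q\ge1$ and $0\le\delta_i\le q^{-\alpha}$. For a set $B$ of regions and a cell $i$, let $h_{B,i}$ equal $\delta\psi(qt-i+1)$ in the regions of $B$, and zero in the others. Then
\[
\|h_{B,i}\|^2\asymp\frac{\delta^2|B|}{pq},\qquad pT\|h_{B,i}\|_S^2\le\delta^2n_{B,i},
\]
where $n_{B,i}$ counts the readings of regions in $B$ within cell $i$. A sum of such functions has rank at most $r$ if it uses at most $r$ sets or at most $r$ cells. We apply Lemma \ref{lem:assouad} to four families.

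(i) Take $q=4T$ and $\delta=q^{-\alpha}$. Let the sets be $\min\{r,m\}$ slices, and use all cells. Each slice is unread in at least $3T$ cells. This gives the bound $cT^{-2\alpha}\min\{1,r/m\}$.

(ii) Take the same $q$ and $\delta$, and let the sets be all single regions. The expected proportions of regions read in the different cells sum to at most $T$. So this proportion is at most $1/2$ in at least $2T$ cells. Use $\min\{r,T\}$ of these cells. This gives $cT^{-2\alpha}\min\{1,r/T\}$.

(iii) For $v>0$, take $q=\min\{r,\lfloor(T/v)^{1/(2\alpha+1)}\rfloor\}$ and $\delta^2=vq/(2T)$. Use all single regions and all cells. Each region has at most $2T/q$ readings in at least half of the cells. This gives $c\min\{rv/T,(v/T)^\theta\}$.

(iv) For $v>0$, take $q=\lfloor\{pT/(rv)\}^{1/(2\alpha+1)}\rfloor$ and $\delta^2=rvq/(2pT)$. Use $r$ disjoint sets of size $\lfloor p/r\rfloor$ and all cells. Each set has at most $2pT/(rq)$ readings in at least half of the cells. This gives $c\{rv/(pT)\}^\theta$.

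In every case $\delta\le q^{-\alpha}$. The four bounds together prove the lower bound in \eqref{eq:r2}, and the term $V_r$ in \eqref{eq:r1}.

\medskip\noindent\underline{Lower bound for a fixed order.}
Let $\delta=cT^{-\alpha}$ with $c\le1/4$ small, and consider
\begin{equation}\label{eq:pair}
\beta^0_l(t)=\frac12,\qquad\beta^1_l(t)=\frac12\cdot\frac{1+\delta\cos(2\pi Tt)}{1+\delta\cos(2\pi\tau_{g(l)})}.
\end{equation}
Both functions have rank one and satisfy Assumption \ref{ass:smooth}. They agree at every reading, while $\|\beta^1-\beta^0\|^2\asymp\delta^2$. Lemma \ref{lem:assouad} with $K=1$ completes the proof of \eqref{eq:r1}. \qed

\subsection{Proof of Theorem \ref{thm:strong}}

\noindent\underline{Lower bounds.}
Every function used in this step has rank one and norm at least $1/4$, so it belongs to $\cG_\gamma$. Start from $\beta^0$ in \eqref{eq:pair} and apply Lemma \ref{lem:assouad} three times. Adding the constant $\{v/(4T)\}^{1/2}$ to single regions gives $cv/T$. Adding family (iv) with $r=1$ gives $c\{v/(pT)\}^\theta$. Adding the functions $h_{B,i}$, with $B$ the set of all regions, $q=2N$ and $\delta=q^{-\alpha}$, gives $cN^{-2\alpha}$, because at least $N$ cells contain no reading. These three bounds hold for every schedule.

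For a nonrandom schedule, take $q=4T$ and $\delta=q^{-\alpha}$. As in (ii), there is a cell $i$ in which a set $B$ of at least $p/2$ regions is unread. Take the base function equal to $1/2$ on $B$ and zero elsewhere, and add $h_{B,i}$. This gives $cT^{-2\alpha-1}$.

For a fixed order, the pair \eqref{eq:pair} gives $cT^{-2\alpha}$. The matching upper bound in \eqref{eq:s1} follows from Theorem \ref{thm:rank}, since every $\beta\in\cG_\gamma$ has rank at most $\gamma^{-2}$.

\medskip\noindent\underline{Setup for the upper bounds.}
Let $\beta\in\cG_\gamma$ have rank $r$. Write $\beta=UF$ with $U^\top U=pI_r$ and $F=U^\top\beta/p$. Then
\[
|F(t)|\le1,\qquad|F(t)-F(t')|\le|t-t'|^{1/2},\qquad[F]\le C_0 .
\]
Also $\gamma^2|u_l|^2\le\int|\beta_l|^2\le1$, so $U\in\mathcal U$. For a constant $p\times r$ matrix $A$, put $\|A\|=|A|/\sqrt p$. We use repeatedly that $\|AG\|_S\le\|A\|\|G\|_\infty$.

Fix a small $\eta$, to be chosen below, and a realization $S$ in the event of Lemma \ref{lem:mix}. From now on $C$ does not depend on $\eta$, while $C_\eta$ may. Increasing $C_*$ makes $T$ as large as needed.

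We collect the noise in one variable. Let $\zeta'$ be the $\|\cdot\|_S$ norm of the projection of $\xi$ onto $\{UG:G\in\cP_J\}$. Let $\zeta_j$ be the norm of its projection onto the functions with all rows in $\cP_j$. Put
\[
\zeta=2^{-J\alpha}+D(S,U)+\|\sB_S\xi\|+\zeta'+\sum_{j=0}^J2^{-j\alpha}\zeta_j .
\]
Given $S$, the covariance of $\xi$ is at most $\kappa vI$. Counting dimensions, the conditional second moments of $\|\sB_S\xi\|$, $\zeta'$ and $\zeta_j$ are at most $Cv/T$, $Cv2^J/(pT)$ and $Cv2^j/T$. By Minkowski's inequality, $\alpha>1/2$ and the choice of $J$,
\begin{equation}\label{eq:zeta}
\E(\zeta^2\mid S)\le C(V_1+D^2).
\end{equation}

\noindent\underline{The factor step.}
Suppose $\wh U$ has $r$ columns. Define
\[
O=U^\top\wh U/p,\qquad A=U-\wh UO^\top,\qquad A'=\wh U-UO .
\]
Then $\|A\|^2=\|A'\|^2=r-|O|^2$. Call this number $\eps^2$, and suppose $\eps\le1/2$. The singular values of $O$ then lie in $[1/2,1]$.

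The function $F^0=\Pi_J(O^\top F)$ is feasible in Step 3, and
\begin{equation}\label{eq:decomp}
\beta=\wh UF^0+AF+E,\qquad\|E\|+\|E\|_S\le C\zeta,
\end{equation}
where $E=\wh U(O^\top F-F^0)$. Put $G=\wh F-F^0$ and $\chi=\|\wh UG\|_S$. Both $G$ and $OG$ are admissible. Since $\wh UG=UOG+A'G$, Lemma \ref{lem:window} gives
\begin{equation}\label{eq:G}
\|UOG\|_S\le\chi+\eps\|G\|_\infty,\qquad\|G\|_2\le C(\chi+\eps\|G\|_\infty+\zeta).
\end{equation}
The optimality condition for least squares over a convex set gives
\begin{equation}\label{eq:vi}
\chi^2\le\langle E+\xi+AF,\wh UG\rangle_S .
\end{equation}
The term with $E$ is at most $C\zeta\chi$. For the noise, expand $A'G$ over the levels $\Pi_jG-\Pi_{j-1}G$ and use Lemma \ref{lem:sieve}(a):
\[
\langle\xi,\wh UG\rangle_S\le\zeta'\|UOG\|_S+C\eps\sum_{j\le J}2^{-j\alpha}\zeta_j\le\zeta\chi+C\eps\zeta .
\]

For the last term, first note that $\langle AF,A'G\rangle_S\le\eps^2\|G\|_\infty$. The remaining part is
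\[
\langle AF,UOG\rangle_S=\frac1N\sum_{g,k}\operatorname{tr}\{K_g^\top H(t_{gk})\},\qquad
K_g=\frac mp\sum_{g(l)=g}a_lu_l^\top,\quad H=F(OG)^\top,
\]
where the $a_l$ are the rows of $A$. We have $m^{-1}\sum_g|K_g|^2\le\eps^2/\gamma^2$. The average of the $K_g$ is $\bar K=A^\top U/p=A^\top A/p$, so $|\bar K|\le\eps^2$. Thus $\bar K$ contributes at most $\eps^2\|G\|_\infty$.

For the centered part, replace $H$ by $H_1=(\Pi_{j_1}F)(O\Pi_{j_1}G)^\top$. By Lemma \ref{lem:sieve}(a), $\|H-H_1\|_\infty\le C_\eta N^{-\alpha}\le C_\eta\zeta$ and $\|H_1\|_2\le C\|G\|_2$. Apply Lemma \ref{lem:mix} to each entry of $K_g-\bar K$. Altogether,
\[
\langle AF,\wh UG\rangle_S\le2\eps^2\|G\|_\infty+C\eta\eps\|G\|_2+C_\eta\eps\zeta .
\]
Insert these bounds and \eqref{eq:G} into \eqref{eq:vi}. We get $\chi^2\le C(\zeta+\eta\eps)\chi+C\eps^2\|G\|_\infty+C_\eta\eps\zeta$. Solve for $\chi$, using $(C_\eta\eps\zeta)^{1/2}\le\eta\eps+C_\eta\zeta/\eta$. With \eqref{eq:G} and $\|G\|_\infty\le C$, this yields
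\begin{equation}\label{eq:pre}
\chi+\|G\|_2\le C(\eta+\|G\|_\infty^{1/2})\eps+C_\eta\zeta .
\end{equation}
In particular $\|G\|_2\le C\eps+C_\eta\zeta$. By Lemma \ref{lem:sieve}(a), there are positive $\eps_*\le1/2$ and $\zeta_*$, depending on $\eta$, such that $\|G\|_\infty\le\eta^2$ whenever $\eps\le\eps_*$ and $\zeta\le\zeta_*$. In that case \eqref{eq:pre} improves to
\begin{equation}\label{eq:factor}
\chi+\|G\|_2\le C\eta\eps+C_\eta\zeta .
\end{equation}

\noindent\underline{The loading step.}
Each block has length at most $\gamma^2/64$, so $\|\sB\beta-\beta\|\le\gamma/8$. Hence $\sB\beta=U\,\sB F$ has rank $r$ and $\sigma_r(\sB\beta)\ge7\gamma/8$. Suppose that $\delta=\|\wt\beta-\sB\beta\|$ is at most $\gamma/4$. By Weyl's inequality, Step 2 returns exactly $r$ columns. Let $\wh P$ be the projection onto them. Since $\wh P\wt\beta$ is a best rank $r$ approximation of $\wt\beta$, we have $\|(I-\wh P)\sB\beta\|\le2\delta$. The left side is $\|A\,\sB F\|\ge7\gamma\eps/8$. So the loadings computed from $\wt\beta$ satisfy
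\begin{equation}\label{eq:load}
\eps\le3\delta/\gamma .
\end{equation}

To bound $\delta$, note that Step 1 gives
\[
\wt\beta-\sB\beta=(\sB_S-\sB)(\beta-\wh\beta)+\sB_S\xi .
\]
In the first round $\wh\beta=0$. Each $\beta_l$ varies by at most $T^{-1/2}$ within a frame, so $\delta\le T^{-1/2}+\zeta$. In a later round, \eqref{eq:decomp} gives $\beta-\wh\beta=AF+E-\wh UG$, with all quantities taken from the previous round. The same variation bound for $F$ gives $\|(\sB_S-\sB)AF\|\le T^{-1/2}\eps$. For the other two terms, use $\|(\sB_S-\sB)h\|\le\|h\|_S+\|h\|$. By \eqref{eq:factor},
\begin{equation}\label{eq:delta}
\delta\le(T^{-1/2}+C\eta)\eps+C_\eta\zeta .
\end{equation}

\noindent\underline{Conclusion.}
Choose $\eta$ so that $C\eta\le\gamma/12$ in \eqref{eq:delta}. This fixes $\eps_*$. Take $C_*$ so large that $T^{-1/2}\le\gamma\eps_*/6$. Decrease $\zeta_*$ so that $(1+C_\eta)\zeta_*\le\gamma\eps_*/6$, with $C_\eta$ from \eqref{eq:delta}.

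Suppose $\zeta\le\zeta_*$. By induction from \eqref{eq:load} and \eqref{eq:delta}, every round has $\delta\le\gamma\eps_*/3\le\gamma/4$. So every round returns $r$ columns with error at most $\eps_*$, and successive errors satisfy
\[
\eps_{\rm new}\le\eps/2+C\zeta,
\]
where we now absorb $\eta$ into the constants. In the last round, $\eps\le N^{-\alpha}+C\zeta\le C\zeta$. By \eqref{eq:decomp} and \eqref{eq:factor}, $\|\wh\beta-\beta\|\le C\zeta$.

If $\zeta>\zeta_*$, the same bound holds with a larger constant, because $\|\wh\beta\|=\|\wh F\|_2\le C$ whatever the number of columns. Hence \eqref{eq:zeta} gives
\begin{equation}\label{eq:cond}
\E(\|\wh\beta-\beta\|^2\mid S)\le C\{V_1+D(S,U)^2\}
\end{equation}
for every $S$ in the event of Lemma \ref{lem:mix}.

For large $C_*$, that event fails with probability at most $me^{-\eta^2T}\le\min\{1/4,CN^{-2\alpha}\}$, and the loss is always bounded. Taking expectations in \eqref{eq:cond} and using the first moment bound in Lemma \ref{lem:window} proves \eqref{eq:s3}. By the second moment bound there and Markov's inequality, some $S$ in the event has $\sup_UD(S,U)^2\le C(N^{-2\alpha}+T^{-2\alpha-1})$. For this nonrandom schedule, \eqref{eq:cond} proves \eqref{eq:s2}. \qed

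\subsection{Proof of Corollary \ref{cor}}

By \eqref{eq:s1} and \eqref{eq:s3}, the ratio tends to zero if and only if $V_1=o(T^{-2\alpha})$. This means that $v/T=o(T^{-2\alpha})$ and $v/(pT)=o(T^{-2\alpha-1})$. Together, these say that $vT^{2\alpha}=o(\min\{p,T\})$. Substitute $v=\sigma^2/n$. \qed

\end{document}
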